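# RAO–BLACKWELLIZATION OF THE GIBBS SAMPLER IN THE $L^q$ AND $L^\infty$ NORMS, WITH APPLICATIONS TO DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

In a stationary run of the two-component Gibbs sampler, conditioning each term of an average on the other component never increases the variance. This paper determines what conditioning can do to other risks. For $n$ iterations, $N$ estimands and the $L^q$ norm of the largest error, $1\le q<\infty$, the worst ratio of the conditioned risk to the unconditioned risk is of exact order $\min(n,q+\log N)$. No mixing condition is needed, and the upper bound holds for every reversible chain. For kernel density estimators the ratio is bounded by a constant in the $L^1$ norm and, at the usual bandwidths, in the $L^\infty$ norm. For mixture estimators, conditioning can turn uniform $\sqrt n$-consistency into inconsistency, even when the sampler has a spectral gap.

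*Key words and phrases.* Density estimation, Gibbs sampler, maximal inequality, mixture estimator, Rao–Blackwellization, reversible Markov chain, uniform convergence.

## 1. Introduction.

This paper asks how much of the Rao–Blackwell theorem survives along a single run $\dots,Y_0,X_1,Y_1,X_2,\dots$ of the Gibbs sampler. Write $\bar g(y)=E(g(X)\mid Y=y)$. Gelfand and Smith (1990) proposed averaging $\bar g(Y_i)$ in place of $g(X_i)$, their main example being a kernel density estimator. They used independent runs. The first average is then a conditional expectation of the second, and is at least as good under every convex loss. Within one run it is not such a conditional expectation. Liu, Wong and Kong (1994) proved that in equilibrium its variance is nevertheless no larger. Yu (1993) compared kernel and mixture density estimators in the $L^\infty$ norm, through their rates of convergence under mixing and smoothness assumptions, and also favored the mixture. Taken together, these results suggest that the conditioned average should have the smaller risk in the $L^\infty$ norm as well.

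The later comparisons of these two averages that we know concern second moments. Geyer (1995) showed that conditioning can increase the variance in other sampling schemes. McKeague and Wefelmeyer (2000) proved that conditioning on the previous state reduces the asymptotic variance for reversible chains. Azaïs, Henry and Péchoux (2026) study the mean squared error of such look-ahead estimators. Robert and Roberts (2021) give a survey. Variance inequalities do not control the mean absolute error for a given $n$, nor a maximum over a number of estimands that grows with $n$.

Let $R(n,N,q)$ be the best constant in the inequality

$$\Big\|\max_{j\le N}\Big|\sum_{i=1}^n\bar g_j(Y_i)\Big|\,\Big\|_q\le R(n,N,q)\,\Big\|\max_{j\le N}\Big|\sum_{i=1}^n g_j(X_i)\Big|\,\Big\|_q ,\tag{1.1}$$

taken over all stationary two-component Gibbs samplers and all $g_1,\dots,g_N\in L^q$. The theorem of Liu, Wong and Kong says that $R(n,1,2)=1$. We show that, with universal constants,

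$$c\min(n,\,q+\log N)\le R(n,N,q)\le C\min(n,\,q+\log N)\tag{1.2}$$

for all $n$, $N$ and $1\le q<\infty$. Thus domination under convex loss fails, although for absolute error it holds up to a constant, however slowly the sampler mixes. The lower bound comes from a $3\times2$ contingency table.

In density estimation the answer depends on the estimator. For kernel estimators we remove the logarithm from the $L^\infty$ bound. This rests on a lower bound, valid for each individual sampler, which says that the kernel estimator cannot beat its iid rate. For an estimator that is already a mixture, one further conditioning can destroy uniform consistency.

The upper bound uses the forward and backward martingales of Lyons and Zheng (1988), built from a resolvent as in Kipnis and Varadhan (1986). These are normally used to bound a sum from above. Here they bound it from below by a square function. To reach $q=1$ we kill the chain outside a suitable set and prove a maximal inequality for symmetric additive functionals in an arbitrary separable Banach space. That inequality is modeled on the one of Montgomery-Smith (1993) for iid vectors. The closest result we know for reversible chains is Proposition 4 of Longla, Peligrad and Peligrad (2012). It treats real sums and $q>1$, with a bound involving all the partial sums and the largest summand.

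Section 2 fixes notation and states a martingale inequality. Section 3 proves (1.2) in Theorems 3.3 and 3.4. Section 4 treats density estimation. Two technical proofs are placed in the Appendix. Like Liu, Wong and Kong, we start every chain in equilibrium. The letters $c$ and $C$ stand for positive constants, not always the same, which are universal unless stated otherwise.

## 2. Preliminaries.

All state spaces are standard Borel. On $R^N$, $|\cdot|$ is the maximum norm. We write $\|\xi\|_q=(E|\xi|^q)^{1/q}$, where $1\le q<\infty$, and

$$r=q+\log N .$$

Given a target law $\pi$ for $(X,Y)$, the Gibbs sampler draws $Y_i$ from the law of $Y$ given $X=X_i$, and $X_{i+1}$ from the law of $X$ given $Y=Y_i$. Each of $(X_i)$ and $(Y_i)$ is a reversible chain whose transition operator has spectrum in $[0,1]$. The functions in (1.1) need not be centered. Subtracting constants from them turns (1.1) into a comparison of risks for any estimand.

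It is convenient to work more generally. Let $(Z_i)_{i\in\mathbb Z}$ be a stationary reversible Markov chain, with $\mathscr F_k=\sigma(Z_i,i\le k)$, shift $\vartheta$, and law $P_z$ when $Z_0=z$. Call $\varphi$ *symmetric* if $\varphi(z,z')=\varphi(z',z)$, and put

$$\varphi_i=\varphi(Z_{i-1},Z_i),\qquad S(k,l)=\sum_{k<i\le l}\varphi_i,\qquad S_l=S(0,l),\qquad S_n^*=\max_{0\le l\le n}|S_l| .$$

Reversibility and the Markov property give the following.

*Reflection property.* If $\varphi$ is symmetric, then given $Z_k=z$ the sequences $(S(k,k+l))_{l\ge0}$ and $(S(k-l,k))_{l\ge0}$ are independent, and each has the law of $(S_l)_{l\ge 0}$ under $P_z$.

For vectors $\xi_1,\dots,\xi_n$ in $R^N$, let

$$\xi^*=\max_i|\xi_i|,\qquad V(\xi)=\max_{j\le N}\Big(\sum_{i=1}^n\xi_{ij}^2\Big)^{1/2}.$$

Note that $V$ is a norm. Given a filtration, $E_i$ denotes conditional expectation on its $i$th $\sigma$-field.

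**LEMMA 2.1.** (i) *If $\xi_1,\dots,\xi_n\in L^q$ are adapted and $q\ge1$, then*

$$\Big\|\sum_{i=1}^n(\xi_i-E_{i-1}\xi_i)\Big\|_q\le C\big(\sqrt r\,\|V(\xi)\|_q+r\|\xi^*\|_q\big).$$

(ii) *If $q\ge2$ and $W_0,\dots,W_n\in L^q$ is an $R^N$-valued martingale with differences $d_i$, then $\|V(d)\|_q\le C\sqrt r\,\|W_n\|_q$.*

These are inequalities of a familiar type; compare Pinelis (1994). The Appendix proves them in the form needed here.

## 3. The cost of conditioning: bounds and optimality.

We first show that the single sum $S_n$ controls both the maximum of the partial sums and the square function.

**LEMMA 3.1.** *Let $\varphi$ be symmetric, with values in a separable Banach space with norm $|\cdot|$, and let $\varphi_1\in L^q$, $q\ge 1$. Then $\|S_n^*\|_q\le C\|S_n\|_q$.*

**PROOF.** We use twice the identity

$$2U=(U+U')+(U+U'')-(U'+U'').\tag{3.1}$$

Let $a_k=\|S_k\|_q$ and $a=\max_{k\le n}a_k$. Fix $k\le n$. Given $Z_0$, take $U,U',U''$ independent, with the conditional laws of $S_k,S_k,S_{n-k}$. By the reflection property, the three brackets in (3.1) are distributed as $S_{2k},S_n,S_n$. Hence $2a_k\le a_{2k}+2a_n$. Stationarity gives $a_{2k}\le a+a_n$, so $a\le3a_n$. Consequently

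$$a_k\le5a_n\qquad(k\le3n).\tag{3.2}$$

Now fix $\lambda>0$. Let $\mu_z$ be the average over $l=1,\dots,n$ of the laws of $S_l$ under $P_z$. Call $z$ *good* if $\mu_z(|\cdot|>2\lambda)\le1/2$. Put

$$\zeta=n^{-2}\,\#\{(i,l):-n\le i<l\le2n,\ |S(i,l)|>\lambda\},\qquad \zeta'=n^{-1}\,\#\{1\le l\le2n:|S_l|>\lambda\}.$$

Then $\zeta\le6$. For $0\le k\le n$, the reflection property and (3.1), now for three independent draws from $\mu_{Z_k}$, give

$$E(\zeta\mid Z_k)\ge(\mu_{Z_k}*\mu_{Z_k})(|\cdot|>\lambda)\ge\tfrac13\,\mu_{Z_k}(|\cdot|>2\lambda).$$

As in Rota (1962), the Markov property allows us to write

$$E(\zeta\mid Z_k)=E\{E(\zeta\mid\mathscr F_k)\mid Z_k,Z_{k+1},\dots\}.$$

Doob's inequality, applied once forward and once backward, yields $E\max_{0\le k\le n}E(\zeta\mid Z_k)^2\le16E\zeta^2\le96E\zeta$. Therefore the probability that one of $Z_0,\dots,Z_n$ is not good is at most $CE\zeta$.

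Let $\sigma$ be the first $k\ge0$ with $|S_k|>3\lambda$. If $\sigma\le n$ and $Z_\sigma$ is good, then $E(\zeta'\mid\mathscr F_\sigma)\ge1/2$. It follows that

$$P(S_n^*>3\lambda)\le CE\zeta+2E\zeta'\le\frac Cn\sum_{k=1}^{3n}P(|S_k|>\lambda).$$

Integrate against $q\lambda^{q-1}\,d\lambda$ and use (3.2). □

**LEMMA 3.2.** *Let $\varphi$ be symmetric and $R^N$-valued, with $\varphi_1\in L^q$, $q\ge1$. Then $V=V(\varphi_1,\dots,\varphi_n)$ satisfies $\|V\|_q\le C\sqrt r\,\|S_n\|_q$.*

**PROOF.** Let $s=1-1/(2n)$, so that $1/2\le s^n\le e^{-1/2}$, and let

$$T=\sup_{k\ge1}\Big|\sum_{i=1}^ks^{i-1}\varphi_i\Big|.$$

Summation by parts on blocks of length $n$ gives $T\le\sum_{l\ge0}s^{ln}S_n^*\circ\vartheta^{ln}$. By Lemma 3.1, $\|T\|_q\le C\|S_n\|_q$. It suffices to prove $\|V\|_q\le C\sqrt r\,\|T\|_q$.

Let $B$ be a symmetric measurable set of pairs of states. Let $\tau$ be the first $i\ge1$ with $(Z_{i-1},Z_i)\notin B$, and put $W=\sum_{1\le i<\tau}s^{i-1}\varphi_i$. We claim that if $q'\ge2$ and $W\in L^{q'}$, then

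$$\|V1\{\tau>n\}\|_{q'}\le C\sqrt{q'+\log N}\;\|W\|_{q'} .\tag{3.3}$$

Let $G(z)=E(W\mid Z_0=z)$. Then

$$E(W\mid\mathscr F_k)=\sum_{1\le i\le k,\ i<\tau}s^{i-1}\varphi_i+s^kG(Z_k)1\{\tau>k\}.$$

On $\{\tau>n\}$ the first $n$ differences of this martingale are $s^{i-1}D_i$, where

$$D_i=\varphi_i+sG(Z_i)-G(Z_{i-1}).$$

By Lemma 2.1(ii), (3.3) holds with $V(D)$ in place of $V$. Reversing $(Z_0,\dots,Z_n)$ preserves its law and the event $\{\tau>n\}$. So the same bound holds for $V(\tilde D)$, where $\tilde D_i=\varphi_i+sG(Z_{i-1})-G(Z_i)$. Finally,

$$2\varphi_i=D_i+\tilde D_i+\frac{G(Z_{i-1})+G(Z_i)}{2n},$$

and the $L^{q'}$ norms of the last terms add up to at most $\|W\|_{q'}$. This proves (3.3).

If $q\ge2$, take for $B$ the set of all pairs. Since $|W|\le T$, the lemma follows.

Suppose $1\le q<2$. Fix $\lambda>0$ and take

$$\Gamma=\{z:P_z(T>\lambda)\le\tfrac12\},\qquad B=\{(z,z')\in\Gamma^2:|\varphi(z,z')|\le\lambda\}.$$

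If $|\varphi_i|>\lambda$ for some $1\le i\le n$, then $T>\lambda/4$. If the chain is first outside $\Gamma$ at a time $0\le k\le n$, then with conditional probability at least $1/2$ we have $T\circ\vartheta^k>\lambda$. This also forces $T>\lambda/4$, because $s^kT\circ\vartheta^k\le2T$. Hence

$$P(\tau\le n)\le3P(T>\lambda/4).\tag{3.4}$$

Let $W^*=\sup_{k<\tau}|\sum_{i=1}^ks^{i-1}\varphi_i|$, so that $|W|\le W^*\le T$. At the first $k<\tau$ for which the norm of this partial sum exceeds $t\ge0$, that norm is at most $t+\lambda$, and $Z_k\in\Gamma$. The Markov property gives

$$P(W^*>t+2\lambda)\le\tfrac12P(W^*>t).$$

Thus $P(W^*>(2l+1)\lambda)\le2^{-l}P(T>\lambda)$, and $E|W|^4\le CE\min(T,\lambda)^4$. Combining this with (3.4) and with (3.3) for $q'=4$, we get

$$P(V>\sqrt r\,\lambda)\le CE\min(T/\lambda,1)^4 .$$

Since $\int_0^\infty q\lambda^{q-1}\min(T/\lambda,1)^4\,d\lambda\le2T^q$, the proof is complete. □

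**THEOREM 3.3.** *Let $1\le q<\infty$, and let $g\in L^q$ take values in $R^N$.*

(i) *For every stationary two-component Gibbs sampler,*

$$\Big\|\sum_{i=1}^n\bar g(Y_i)\Big\|_q\le C\min(n,q+\log N)\Big\|\sum_{i=1}^ng(X_i)\Big\|_q .$$

(ii) *For every stationary reversible chain with transition operator $Q$,*

$$\Big\|\sum_{i=1}^nQg(Z_i)\Big\|_q\le C\min(n,q+\log N)\Big\|\sum_{i=1}^ng(Z_i)\Big\|_q .$$

**PROOF.** For symmetric $\varphi$, let $M_n=\sum_{i=1}^n\{\varphi_i-E(\varphi_i\mid Z_{i-1})\}$. Since $\max_{i\le n}|\varphi_i|\le2S_n^*$, Lemmas 2.1(i), 3.1 and 3.2 give $\|M_n\|_q\le Cr\|S_n\|_q$. Also $\|M_n\|_q\le2n\|\varphi_1\|_q\le Cn\|S_n\|_q$ by Lemma 3.1. Thus

$$\|M_n\|_q\le C\min(n,r)\|S_n\|_q.\tag{3.5}$$

(i) Take $Z_i=Y_i$ and $\varphi(y,y')=E(g(X_1)\mid Y_0=y,Y_1=y')$. This function has a symmetric version, because $Y_0$ and $Y_1$ are iid given $X_1$. Now $S_n$ is the conditional expectation of $\sum g(X_i)$ given all the $Y_i$, so $\|S_n\|_q\le\|\sum g(X_i)\|_q$. Moreover $\sum\bar g(Y_{i-1})=S_n-M_n$. Apply (3.5) and stationarity.

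(ii) Take $\varphi(z,z')=\{g(z)+g(z')\}/2$. Then $\|S_n\|_q\le\|\sum g(Z_i)\|_q$ and $\sum Qg(Z_{i-1})=\sum g(Z_i)-2M_n$. □

We turn to optimality. For $0<\varepsilon,\delta\le1/8$, let $\pi_{\varepsilon,\delta}$ be the law proportional to the following table.

| | $X=0$ | $X=1$ | $X=2$ |
|---|---|---|---|
| $Y=a$ | $1-\varepsilon$ | $\varepsilon$ | $0$ |
| $Y=b$ | $0$ | $\varepsilon\delta$ | $\varepsilon\delta$ |

Its sampler walks on the path $0-a-1-b-2$. The move $a\to1$ has probability $\varepsilon$, the move $1\to b$ has probability at most $\delta$, and each move from $b$ has probability $1/2$. With $m=P(X=1)$, we have

$$m\le P(X\ne0)\le2\varepsilon,\qquad \varepsilon\delta\le P(Y=b)\le2\varepsilon .$$

The chain $(Y_i)$ leaves $a$ with probability at most $\varepsilon\delta$, and leaves $b$ with probability between $4/9$ and $1/2$. Hence the nontrivial eigenvalues of $(Y_i)$, and so those of $(X_i)$, lie in $[0,2/3]$.

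The point of the example is that a visit to $1$ nearly always ends a stay at $b$. Such a stay adds about two visits to the count of $X=1$, while the conditioned count gains $1/2$ at every step of it.

**THEOREM 3.4.** *For all $n$, $N$ and $1\le q<\infty$, $R(n,N,q)\ge c\min(n,q+\log N)$. The bound is attained by centered indicator functions and a finite-state sampler with spectral gap at least $1/3$.*

**PROOF.** Put $\delta=e^{-r/4}/8$, $\varepsilon=\delta/n$ and $k=\min(n,\lceil r/4\rceil)$. Let the target be the product of $N$ copies of $\pi_{\varepsilon,\delta}$. Its sampler consists of $N$ independent copies of the one above, and has the same spectral gap. Let $g_j$ be the indicator that the $j$th coordinate of $X$ equals $1$, minus $m$. Note that $nm\le1/4$.

In one copy, let $L$ be the number of $i\in\{1,\dots,n\}$ with $X_i=1$. Then $P(L\ge1)\le2\delta$. After a visit to $1$, another visit requires either an immediate move to $b$ or a later move $a\to1$. This has conditional probability at most $\delta+n\varepsilon=2\delta$. Hence $P(L\ge l)\le e^{-rl/4}$, and $\|L\|_r\le\sum_{l\ge1}e^{-l/4}\le4$. Since $q\le r$ and $N^{1/r}\le e$,

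$$\Big\|\sum_{i=1}^ng(X_i)\Big\|_q\le4e+\tfrac14 .$$

Again in one copy, consider for $1\le t\le n-k+1$ the event that $Y_1=\dots=Y_{t-1}=a$ and $Y_t=\dots=Y_{t+k-1}=b$. These events are disjoint. Running the chain in both directions from time $t$ shows that each has probability at least

$$\varepsilon\delta\cdot2^{-(k-1)}\cdot\tfrac49(1-\varepsilon\delta)^n\ge\tfrac12\varepsilon\delta2^{-k}.$$

There are at least $n/k\ge n2^{-k}$ of them. Their union therefore has probability at least $\delta^24^{-k}/2\ge e^{-r}/512=e^{-q}/(512N)$. With probability at least $e^{-q}/1024$ this union occurs in some copy $j$, and then $\sum_i\bar g_j(Y_i)\ge k/2-nm\ge k/4$. Thus $\|\sum\bar g(Y_i)\|_q\ge ck\ge c\min(n,r)$. □

*Remarks on Theorems 3.3 and 3.4.*

**REMARK 1.** The constant for absolute error cannot be $1$. If $R(n,1,1)=1$, then adding constants to $g$ shows that $\sum\bar g(Y_i)$ precedes $\sum g(X_i)$ in the convex order. This gives $R(n,1,q)=1$ for every $q$, which is false for large $n$.

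**REMARK 2.** Reversibility is needed in Theorem 3.3(ii). For iid random signs $e_i$, take $Z_i=(e_{i-1},e_i)$ and $g(Z_i)=e_i-e_{i-1}$. Then $\sum g(Z_i)$ is bounded, while $\sum Qg(Z_i)=-\sum e_i$.

**REMARK 3.** For Gaussian targets, domination does hold under every convex loss. In canonical coordinates the target is a product of standard normal pairs, after adding independent dummy coordinates if necessary. For a pair with correlation $\rho$, both marginal chains have autocorrelations $\rho^{2|i|}$. Put $X_i'=\rho Y_i+(1-\rho^2)^{1/2}Y_i'$, where $(Y_i')$ is an independent copy of $(Y_i)$, and do so independently for each pair. Then $(X_i')$ has the law of $(X_i)$, and $\sum\bar g(Y_i)$ is the conditional expectation of $\sum g(X_i')$ given $(Y_i)$.

## 4. Applications to density estimation from the Gibbs sampler.

Let $X\in R^d$ have density $f$ and conditional density $f(x\mid y)$. For a bounded integrable kernel $K$, put $K_h(x)=h^{-d}K(x/h)$. The two single-run estimators of Yu (1993) are

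$$\hat f_n^K(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \hat f_n^M(x)=\frac1n\sum_{i=1}^nf(x\mid Y_i).$$

Without assumptions on $f(x\mid y)$, the second may be unbounded. As in Gelfand and Smith (1990), we compare $\hat f_n^K$ with its termwise conditional expectation, which has the same bias:

$$\hat f_n^{RB}=K_h*\hat f_n^M .$$

**THEOREM 4.1.** *For every stationary two-component Gibbs sampler, all $n$ and $h$, and $1\le q<\infty$,*

$$\Big(E\int|\hat f_n^{RB}-f|^q\Big)^{1/q}\le C\min(n,q)\Big(E\int|\hat f_n^K-f|^q\Big)^{1/q}.$$

**PROOF.** Apply Theorem 3.3(i) with $N=1$ and $g=K_h(x-\cdot)-f(x)$. Raise to the power $q$ and integrate over $x$. □

In the $L^\infty$ norm, Theorem 3.3 applied on a grid would cost a factor $\log n$. We remove it under the following condition, which places no restriction on the dependence.

**CONDITION K.** (i) $X\in[0,1]^d$ and $f\le M$. (ii) $K$ is Hölder-continuous, vanishes outside $[-1,1]^d$ and has integral $1$; it may change sign. (iii) $(n^{-1}\log n)^{1/d}\le h\le n^{-\gamma}$, where $\gamma>0$.

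Through the proof of Theorem 4.3, the constants and the meaning of "$n$ large" depend only on $M$, $K$, $d$ and $\gamma$. Let $\nu=nh^d$, $g_x(t)=K((x-t)/h)/\sup|K|$, and

$$\Delta=\sup_{x\in R^d}\Big|\sum_{i=1}^n\{g_x(X_i)-Eg_x(X)\}\Big|.$$

For small $\eta>0$, the function $w(u)=e^{-\eta|u|}$ satisfies $w*K\ge w/2$. Integrate the inequality $\sum_ig_y(X_i)\le C\nu+\Delta$ against $h^{-d}w((x-y)/h)\,dy$. This gives

$$\#\{1\le i\le n:|X_i-x|\le h\}\le C(\nu+\Delta)\qquad\text{for all }x.\tag{4.1}$$

The next proof perturbs the target on many disjoint cells, as in the minimax bound of Khas'minskii (1978). Its conclusion, however, concerns the given sampler itself.

**LEMMA 4.2.** *Under Condition K, every stationary two-component Gibbs sampler satisfies $\|\Delta\|_2\ge c\sqrt{\nu\log n}$ for $n$ large.*

**PROOF.** The sum of $Eg_x^+(X)$ over a translate of the lattice $3h\mathbb Z^d$, averaged over translates, equals $3^{-d}\int K^+/\sup|K|$. At most $Ch^{-d}$ of its terms are nonzero, and each is at most $Ch^d$. We can therefore choose $N\ge ch^{-d}$ of the functions $g_x$, say $g_1,\dots,g_N$, with disjoint supports and $Eg_j^+\ge ch^d$. For $n$ large, $\log N\ge c\log n$.

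Let $B_j=\{g_j>0\}$. Then $b_j=P(X\in B_j)\le Ch^d\le1/2$. Put $\theta=c_0(\log n/\nu)^{1/2}\le1$, where $c_0\le1$ will be chosen below. No constant depends on $c_0$ until then. Let $P^j$ and $E^j$ refer to the stationary sampler whose target has density

$$\rho_j(x)=\frac{1+\theta1_{B_j}(x)}{1+\theta b_j}\in[\tfrac12,2]$$

with respect to $\pi$. Write $u_j=g_j-Eg_j$ and $\Sigma(u)=\sum_{i=1}^nu(X_i)$. Then

$$E^j\Sigma(u_j)=n\theta\,\frac{Eg_j^+-b_jEg_j}{1+\theta b_j}\ge c_1\theta\nu .\tag{4.2}$$

To bound the second moment, note that $\sum_{i,k\le n}t^{|i-k|}\asymp n/(1-t+1/n)$ uniformly in $t\in[0,1]$. The spectral theorem and the variational formula for an inverse operator give, for any stationary Gibbs sampler,

$$E\,\Sigma(u)^2\asymp n\sup_v\frac{\{Eu(X)v(X)\}^2}{\inf_wE\{v(X)-w(Y)\}^2+n^{-1}Ev(X)^2},$$

with universal constants. Indeed, the infimum is the Dirichlet form of $v$ for the chain $(X_i)$. Replacing $\pi$ by $\rho_j\pi$ changes the denominator by a factor of at most $2$, and replaces $u$ by $u\rho_j$ in the numerator. Using (4.1) for the sum of $u_j1_{B_j}$, we obtain

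$$E^j\Sigma(u_j)^2\le CE\,\Sigma(u_j\rho_j)^2\le C(\|\Delta\|_2^2+\theta^2\nu^2).\tag{4.3}$$

If $\|\Delta\|_2\ge\theta\nu$, the lemma holds. Otherwise (4.2), (4.3) and the Paley–Zygmund inequality show that the event $A=\{\Delta\ge c_1\theta\nu/2\}$ satisfies $P^j(A)\ge c_2$ for every $j$.

It remains to pass from the $P^j$ to $P$. The perturbation does not change the law of $Y$ given $X$. With $b_j(y)=P(X\in B_j\mid Y=y)$, the likelihood ratio of $(X_1,Y_1,\dots,X_n)$ is thus

$$L_j=\rho_j(X_1)\prod_{i=2}^n\frac{1+\theta1_{B_j}(X_i)}{1+\theta b_j(Y_{i-1})}.$$

For $j\ne k$ the sets $B_j$ and $B_k$ are disjoint, and $1+\theta b+\theta b'\le(1+\theta b)(1+\theta b')$ for $b,b'\ge0$. Successive conditioning gives $EL_jL_k\le1$.

Bounding each conditional Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$E^j\log L_j\le2n\theta^2b_j\le Cc_0^2\log n.$$

Since $E^j(\log L_j)^-\le1$, we have $P^j(L_j>N)\le(Cc_0^2\log n+1)/\log N$. Choose $c_0$ so that this is at most $c_2/2$ for $n$ large.

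Now $\bar L=N^{-1}\sum_jL_j1\{L_j\le N\}$ satisfies $E\bar L^2\le2$ and $E\bar L1_A\ge c_2/2$. By the Cauchy–Schwarz inequality, $P(A)\ge c_2^2/8$. Hence $\|\Delta\|_2\ge c\theta\nu$. □

**THEOREM 4.3.** *Under Condition K, for $n$ large and every stationary two-component Gibbs sampler,*

$$E\sup_{x\in R^d}|\hat f_n^K(x)-f(x)|^2\ge c\,\frac{\log n}{nh^d}$$

*and*

$$E\sup_{x\in R^d}|\hat f_n^{RB}(x)-f(x)|^2\le C\,E\sup_{x\in R^d}|\hat f_n^K(x)-f(x)|^2 .$$

**PROOF.** Let $\mathcal R=\|\sup_x|\hat f_n^K-f|\|_2$. The common bias of the two estimators is uniformly at most $\mathcal R$, so $\sup|K|\cdot\|\Delta\|_2/\nu\le2\mathcal R$. The first assertion now follows from Lemma 4.2.

For the second, define $\bar\Delta$ like $\Delta$, with $\bar g_x(Y_{i-1})$ in place of $g_x(X_i)$. By stationarity it is enough to show $\|\bar\Delta\|_2\le C\|\Delta\|_2$. There are at most $n^C$ functions $g_x$ that approximate all the others on $[0,1]^d$ uniformly within $1/n$. Let $\xi_i$ be the vector of their values at $X_i$. Then $\xi^*\le1$, and $V(\xi)^2\le C(\nu+\Delta)$ by (4.1). Lemma 2.1(i), with the filtration $\sigma(Y_0,X_1,\dots,X_i,Y_i)$, gives

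$$\|\bar\Delta\|_2\le\|\Delta\|_2+C\sqrt{(\nu+\|\Delta\|_2)\log n}+C\log n .$$

This is at most $C\|\Delta\|_2$, by Lemma 4.2 and $\nu\ge\log n$. □

Nothing similar holds for general families of functions. Suppose a third variable in $[0,1]$, such as a future observation, has conditional density $p(t\mid x)$ given $X=x$ and $Y$. Its marginal density $p$ has the two mixture estimators

$$\hat p_n^X(t)=\frac1n\sum_{i=1}^np(t\mid X_i),\qquad \hat p_n^Y(t)=\frac1n\sum_{i=1}^nE\{p(t\mid X)\mid Y=Y_i\}.$$

Both are unbiased, and at every $t$ the variance of the second is at most that of the first.

**THEOREM 4.4.** *For each of the following statements there are a stationary two-component Gibbs sampler and a conditional density $p(t\mid x)\le2$, with $p\equiv1$, such that the statement holds and*

$$E\sup_t|\hat p_n^X(t)-p(t)|\le Cn^{-1/2}\qquad\text{for all }n.\tag{4.4}$$

(i) *The sampler has $L^2$ spectral gap at least $1/3$, and $\sup_t|\hat p_n^Y(t)-p(t)|\ge1/4$ almost surely for every $n$.*

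(ii) *For a prescribed sequence $w_n\to0$: the sampler is irreducible and aperiodic on a countable space, hence $\beta$-mixing, and $E\sup_t|\hat p_n^Y(t)-p(t)|\ge w_n$ for all large $n$.*

**PROOF.** Let $\varepsilon_j=1/(16\sqrt j)$. Take independent pairs $(U_j,V_j)$ with laws $\pi_{\varepsilon_j,\varepsilon_j}$, and put $m_j=P(U_j=1)\le1/8$. Independently, take labels $J\ge J'$ in $\{1,2,\dots,\infty\}$. Set

$$X=(J,(U_j)_{j\le J}),\qquad Y=(J',(V_j)_{j\le J'}),\qquad g_j(X)=1\{J\ge j\}(1\{U_j=1\}-m_j).$$

Let $\psi_j$ be Haar functions with values in $\{0,\pm1\}$ and disjoint supports in $[0,1]$, and put $p(t\mid x)=1+\sum_jg_j(x)\psi_j(t)$. The two uniform errors are then

$$\sup_j\Big|\frac1n\sum_{i=1}^ng_j(X_i)\Big|\qquad\text{and}\qquad\sup_j\Big|\frac1n\sum_{i=1}^n\bar g_j(Y_i)\Big| .$$

The labels follow their own Gibbs sampler. Given the labels, the coordinates evolve independently. Coordinate $j$ is present during the stretches of consecutive half-steps on which the label is at least $j$. On these stretches it makes independent stationary runs of the sampler for $\pi_{\varepsilon_j,\varepsilon_j}$. The Appendix derives (4.4) from this description, for any law of the labels.

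Suppose the labels of $X_1,Y_1,\dots,X_n,Y_n$ all equal $\ell$. The events that $V_j=b$ at all the times $1,\dots,n$, for $j\le\ell$, are then conditionally independent, with probabilities at least $2^{-n}\varepsilon_j^2$. On the $j$th event, $n^{-1}\sum_i\bar g_j(Y_i)=1/2-m_j\ge1/4$. Note that $\sum\varepsilon_j^2=\infty$.

(i) Take $J=J'=\infty$ and use the Borel–Cantelli lemma. The spectral gap of a product is the infimum of the gaps of its factors.

(ii) Choose $n_1<n_2<\cdots$ so that $w_n\le2^{-k}/100$ for $n>n_{k-1}$, $k\ge2$. Then choose finite $\ell_1<\ell_2<\cdots$ with $2^{-n_k}\sum_{j\le\ell_k}\varepsilon_j^2\ge1$. Give $(J,J')$ the weight $2^{-k}$ at $(\ell_k,\ell_k)$ for $k\ge1$, and the weight $2^{-k}/n_k$ at $(\ell_k,\ell_1)$ for $k\ge2$, and normalize. The total weight is at most $2$, and the resulting sampler is irreducible and aperiodic.

For $n_{k-1}<n\le n_k$, all the labels equal $\ell_k$ with probability at least $2^{-k-1}(1+1/n_k)^{-n}\ge2^{-k-1}/e$. The expected uniform error is therefore at least

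$$\tfrac14(1-e^{-1})\,2^{-k-1}/e\ge2^{-k}/100\ge w_n.\qquad\square$$

**REMARK.** Some roughness in $t$ is necessary. If the densities $p(\cdot\mid x)$ are uniformly Hölder-continuous, then Theorem 3.3, applied on a grid, bounds the expected uniform error of $\hat p_n^Y$ by $O(\log n)$ times that of $\hat p_n^X$, plus $O(1/n)$.

## APPENDIX

We prove Lemma 2.1 and the bound (4.4).

**PROOF OF LEMMA 2.1.** (i) We separate the large jumps in the manner of Davis (1970). Let $U_0=0$ and

$$U_k=\max\big\{r^{-1/2}V(\xi_1,\dots,\xi_k),\,|\xi_1|,\dots,|\xi_k|\big\}.$$

Let $\lambda_k$ be the least element of $\{0\}\cup\{2^m:m\in\mathbb Z\}$ that is at least $U_k$. Since $\lambda_n\le2U_n$, it suffices to obtain the bound $Cr\|\lambda_n\|_q$.

The terms $\xi_i1\{\lambda_i>\lambda_{i-1}\}$ have norms adding up to at most $2\lambda_n$. The dual Doob inequality [Garsia (1973)] states that $\|\sum E_{i-1}a_i\|_q\le q\|\sum a_i\|_q$ for nonnegative random variables $a_i$. So these terms and their conditional expectations contribute at most $2(1+q)\|\lambda_n\|_q$.

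For the remaining terms, fix $m\in\mathbb Z$ and put

$$\eta_i=2^{-m-1}\xi_i1\{\lambda_{i-1}=\lambda_i=2^m\},\qquad H_m=\Big|\sum_i(\eta_i-E_{i-1}\eta_i)\Big|.$$

Then $|\eta_i|\le1/2$, and $\sum_i\eta_{ij}^2\le r/4$ for each $j$. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, successive conditioning shows that, for either sign,

$$E\exp\Big\{\pm\sum_i(\eta_{ij}-E_{i-1}\eta_{ij})-\sum_i\eta_{ij}^2\Big\}\le1 .$$

Outside $A_m=\{\lambda_n\ge2^m\}$, all $\eta_i$ and $E_{i-1}\eta_i$ vanish. There the exponential equals $1$ and $H_m=0$. Consequently $E(e^{H_m}1_{A_m})\le2Ne^{r/4}P(A_m)$, which implies

$$EH_m^{2q}\le(Cr)^{2q}P(A_m).$$

The remaining terms contribute at most

$$\sum_{m:\,2^m\le\lambda_n}2^{m+1}H_m\le C\lambda_n^{1/2}\sup_m2^{m/2}H_m .$$

By the Cauchy–Schwarz inequality and $\sum_m2^{mq}P(A_m)\le2E\lambda_n^q$, the $L^q$ norm of this is at most

$$C\|\lambda_n\|_q^{1/2}\Big(\sum_m2^{mq}EH_m^{2q}\Big)^{1/(2q)}\le Cr\|\lambda_n\|_q .$$

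(ii) Let $v=\|V(d)\|_q$ and $w=\|\max_k|W_k|\|_q$. Doob's inequality gives $w\le2\|W_n\|_q$. We have

$$\sum_id_{ij}^2=W_{nj}^2-W_{0j}^2-2\sum_iW_{i-1,j}d_{ij}.$$

Apply (i) with exponent $q/2$ to $\xi_{ij}=W_{i-1,j}d_{ij}$. This yields $v^2\le w^2+C(\sqrt r\,vw+rw^2)$, and so $v\le C\sqrt r\,w$. □

**PROOF OF (4.4).** We use two published inequalities. The first is Bernstein's inequality for a stationary reversible finite chain with spectral gap at least $1/3$ [Lezaud (1998); Paulin (2015)]. If a centered function is bounded by $1$ and has variance at most $v$, then the sum of $k$ consecutive values exceeds $t$ in absolute value with probability at most $C\exp\{-ct^2/(kv+t)\}$. The second is the inequality of Rosenthal (1970): for independent centered $\xi_l$,

$$E\Big(\sum\xi_l\Big)^6\le C\Big\{\Big(\sum E\xi_l^2\Big)^3+\sum E\xi_l^6\Big\}.$$

Condition on the labels, and write $\Sigma_j=\sum_{i=1}^ng_j(X_i)$. This is a sum of at most $n$ independent centered terms, one for each stretch containing some $X_i$. A stretch containing $k$ of the $X_i$ contributes variance at most $Ck\varepsilon_j$, by the spectral gap. Its sixth moment is at most $C\{(k\varepsilon_j)^3+1\}$, by Bernstein's inequality. Hence $E\Sigma_j^6\le C\{(n\varepsilon_j)^3+n\}$. Since $\sum\varepsilon_j^3<\infty$,

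$$E\max_{j\le n^2}|\Sigma_j|\le\Big(\sum_{j\le n^2}E\Sigma_j^6\Big)^{1/6}\le C\sqrt n .$$

For $j>n^2$ we have $|\Sigma_j|\le L_j+1$, where $L_j$ now counts the visits of coordinate $j$ to the state $1$. A first visit has probability at most $2n\varepsilon_j$. Each further visit requires an immediate move $1\to b$, a later move $a\to1$, or a new stretch that starts outside $\{0,a\}$. Together these have conditional probability at most

$$\varepsilon_j+n\varepsilon_j+4n\varepsilon_j\le\frac n{2\sqrt j}.$$

For $l\ge4$, therefore,

$$P\Big(\sup_{j>n^2}L_j\ge l\Big)\le\sum_{j>n^2}\Big(\frac n{2\sqrt j}\Big)^l\le2^{-l}\sum_{j>n^2}\frac{n^4}{j^2}\le2^{-l}n^2 .$$

Thus $E\sup_{j>n^2}|\Sigma_j|\le C\log(n+1)$. Neither bound depends on the labels, and (4.4) follows. □
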